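# The Price of Proof-Subproof Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wernhard and Bibel proposed to search for condensed detachment proofs by *PSP level*, where each step must use the result of the preceding step. Almost all proof structures violate this restriction. We determine what it costs in terms of theorems. For every finite axiom system that derives $p\to(q\to q)$, PSP enumeration without pruning is complete if and only if it finds this one formula. It does so for the single axioms of Łukasiewicz and of Meredith. Suppose that it does, that the axioms are tautologies, and that they derive the combinator formulas **B**, **C**, **K**. Then the largest PSP level needed for a theorem with a proof of compacted size at most $n$ is

$$n+\frac{n}{\log_2 2n}+O\Big(\frac{n}{\log^3 n}\Big).$$

Thus the restriction is asymptotically free for every theorem, and its worst-case overhead is known to leading order. On the other hand, some single axioms of classical implicational logic are incomplete under PSP enumeration, and it is undecidable which ones.

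## 1 Introduction

Provers that enumerate proof structures have to decide which structures to enumerate. For condensed detachment (CD), the structures are binary trees called D-terms. Their natural size measure is the *compacted size*, which counts a repeatedly used lemma only once. Enumerating by compacted size is awkward, because the terms of one size are not generated from smaller ones by a simple rule.

In their analysis of proofs by Łukasiewicz and Meredith, Wernhard and Bibel [18] noticed that most steps combine a proof with one of its own subproofs. They turned this pattern into enumeration by *PSP (Proof-SubProof) level*. It found a proof of Łukasiewicz's problem that is shorter than the historical ones, and it has since been used for hard problems and for generating lemmas and theorems [13, 15, 17].

The known theory of the method concerns structures. For one axiom, level $n$ contains $(2n-1)!!$ terms, an exponentially small fraction of the terms of compacted size $n$. The method is therefore described as incomplete [17, 18]. But a theorem has many proofs, and a missing structure need not mean a missing theorem. We ask: *which theorems does PSP enumeration miss, and how much later does it find the others?* To our knowledge these questions have not been studied. The contributions of the paper are as follows.

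1. **A completeness criterion** (Theorem 4). If $p\to(q\to q)$ has a PSP proof, then every theorem has one. For Łukasiewicz's axiom, compacted size $n$ becomes level at most $2n+7$.

2. **The worst-case level** (Theorem 13, the main result). Suppose in addition that the axioms are tautologies and derive **B**, **C**, **K**. Let $\Lambda(n)$ be the least $m$ with $(2m-1)!!\ge 2^n(2n-1)!!$. Then the worst-case level for compacted size $n$ lies between $\Lambda(n)-O(n^{1/3})$ and $\Lambda(n)+O(n^{19/20})$. The overhead is thus $(1+o(1))\,n/\log_2 n$. In effect, the shortage of PSP terms is the only obstacle.

3. **Failure of the criterion** (Theorem 14). There is a single axiom of classical implicational logic from which none of the three Tarski–Bernays axioms has a PSP proof. PSP completeness is undecidable for single axioms of this logic.

All results concern the PSP levels themselves, without the heuristic deletions applied by implementations.

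Several ingredients have precedents. The PSP restriction is analogous to linear resolution, where restarts also play a role [1], and to star chains among addition chains [7]. Simulating machines in type inference, with repeated doubling as a clock, is due to Mairson and Henglein [3, 10]. For programming with affine terms see [4, 11]. Wernhard [16] used combinators to compress CD proofs, and Urquhart [14] used counting to bound the number of lines in proofs with substitution. That steps causing fast growth are cheap to describe is the idea behind Erdős's count of addition chains [6]. Our main new tool is an encoding of arbitrary D-terms by PSP terms in which the same steps both store the proof and pay for the time needed to decode it.

The paper is organized as follows. Section 2 fixes notation and Sect. 3 proves the criterion. Section 4 shows how a D-term can be read as data by another proof, and Sect. 5 develops the encoding. Section 6 combines the two. Section 7 treats incomplete axioms, and Sect. 8 concludes.

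## 2 Condensed Detachment and PSP Levels

### 2.1 D-Terms and Their Theorems

Formulas are built from variables with $\to$ and possibly further Boolean connectives. An *axiom system* is a finite set of $k\ge1$ formulas, whose labels are the *primitive* D-terms. If $d,e$ are D-terms, so is the *compound* term $\mathsf D(d,e)$. The compacted size $\mathrm{csize}(d)$ is the number of distinct compound subterms of $d$. The *weight* $w(d)$ is the number of leaves of $d$ as a tree. Logarithms are binary.

The set $\mathrm{Thm}(d)$ of formulas *proven* by $d$ consists of the instances of its most general theorem (MGT). It is empty if the MGT is undefined. Equivalently, a primitive term proves the instances of its axiom, and

$$\mathrm{Thm}(\mathsf D(d,e))=\{G\mid F\to G\in \mathrm{Thm}(d)\text{ for some }F\in \mathrm{Thm}(e)\}.$$

We say that $d'$ *covers* $d$ if $\mathrm{Thm}(d')\supseteq\mathrm{Thm}(d)$. Covering is preserved by $\mathsf D$.

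A *tree* is a D-term over a single leaf symbol $1$. We write $t[x]$ for the tree $t$ with every leaf replaced by $x$.

### 2.2 PSP Terms

**Definition 1** ([17, 18])**.** A *PSP term of level $m$* is the last member of a sequence $p_0,\dots,p_m$ in which $p_0$ is primitive and each $p_{j+1}$ is $\mathsf D(p_j,q)$ or $\mathsf D(q,p_j)$, where $q$ is primitive or one of $p_0,\dots,p_j$.

The compound subterms of $p_m$ are $p_1,\dots,p_m$, and $\mathrm{csize}(p_j)=j$. For trees, step $j$ offers $2j+1$ choices, so there are $(2m-1)!!$ PSP trees of level $m$.

**Definition 2.** For a theorem $F$, let $\mathrm{mc}(F)$ be the least compacted size of a proof of $F$. Let $\mathrm{psp}(F)$ be the least level of a PSP proof, or $\infty$ if there is none. The axiom system is *PSP-complete* if $\mathrm{psp}(F)<\infty$ for all its theorems. Its *worst-case level* is

$$\Phi(n)=\max\{\mathrm{psp}(F)\mid \mathrm{mc}(F)\le n\}.$$

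We use the following named formulas.

| Name | Formula |
|---|---|
| *Irrel* | $p\to(q\to q)$ |
| **K** (*Simp*) | $p\to(q\to p)$ |
| **B** | $(q\to r)\to((p\to q)\to(p\to r))$ |
| **C** | $(p\to(q\to r))\to(q\to(p\to r))$ |

## 3 Completeness from a Single Formula

### 3.1 Restarting

A PSP proof must always continue from its last line. A proof of *Irrel* allows it to discard that line.

**Lemma 3 (Restart Lemma).** Let $p$ be a PSP term with a defined MGT and with a subterm $o$ that proves *Irrel*. Let each of $d,e$ be primitive or a subterm of $p$. Then $p$ extends in two PSP steps to a cover of $d$, and in three steps to a cover of $\mathsf D(d,e)$.

*Proof.* The term $\mathsf D(o,p)$ proves all formulas $G\to G$. Hence $\mathsf D(\mathsf D(o,p),d)$ covers $d$, and $\mathsf D(\mathsf D(\mathsf D(o,p),d),e)$ covers $\mathsf D(d,e)$. ∎

**Theorem 4 (Completeness Criterion).** If $\mathrm{psp}(\textit{Irrel})=c<\infty$, then $\mathrm{psp}(F)\le 2\,\mathrm{mc}(F)+c+1$ for every theorem $F$. Hence an axiom system that derives *Irrel* is PSP-complete if and only if *Irrel* has a PSP proof.

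*Proof.* Let $d$ prove $F$, with compacted size $n\ge1$. Traverse the minimal DAG of $d$ depth-first and list its compound nodes in post-order. The edges along which these nodes are first reached form a spanning tree with $n$ nodes, each with at most two children. This tree has at most $(n+1)/2$ leaves.

Start from the PSP proof of *Irrel* and cover the listed nodes one after another. A leaf of the spanning tree takes three steps by Lemma 3. Every other node is listed immediately after one of its premises, and its other premise is primitive or already covered, so it takes one step. The total is at most $c+n+(n+1)$. ∎

### 3.2 Axiom Systems from the Literature

The following PSP proofs of *Irrel* are written in Polish notation. The left one, from Łukasiewicz's axiom [9], occurs inside his own proof [18]. The right one is from Meredith's axiom [12].

| Line | Łukasiewicz | Meredith |
|---|---|---|
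| 1 | *CCCpqrCCrpCsp* | *CCCCCpqCNrNsrtCCtpCsp* |
| 2 | *CCCCpqCrqCqsCtCqs* = D11 | *CCCCpqCrqCqsCtCqs* = D11 |
| 3 | *CCCpCqrCCsqCtqCuCCsqCtq* = D12 | *CCCpCNqrsCqs* = D12 |
| 4 | *CpCCCqrqCsq* = D31 | *CCCppqCrq* = D13 |
| 5 | *CCCpqpCrp* = D41 | *CpCqCrr* = D44 |
| 6 | *CCCpqCqrCsCqr* = D15 | *CpCqq* = D51 |
| 7 | *CpCqq* = D65 | |

Thus both axioms are PSP-complete, with $c\le6$ and $c\le5$, respectively. For the Tarski–Bernays axioms, $\mathsf D(\textit{Simp},\mathsf D(\mathsf D(\textit{Syll},\textit{Simp}),\textit{Peirce}))$ gives $c\le3$. For any system with the usual axioms **K** and **S**, so does $\mathsf D(\mathbf K,\mathsf D(\mathsf D(\mathbf S,\mathbf K),\mathbf K))$.

## 4 D-Terms as Data

Restarting may cost a number of steps proportional to $n$. To do better, we let a proof *compute* another proof. In this section we assume that **B**, **C** and **K** are theorems.

### 4.1 Affine Terms

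We use λ-terms with the primitive D-terms as constants, and identify $\mathsf D(d,e)$ with the application $d\,e$. Formulas serve as Curry types. Each occurrence of a constant may receive any instance of its axiom. For closed $M$, let $\mathrm{Thm}(M)$ be its set of types. This agrees with the earlier definition on D-terms, and it extends the notion of covering to closed λ-terms.

A term is *affine* if each variable is used at most once. It is *inert* if it is closed, affine and β-normal, and no constant in it is applied to an argument. A *safe step* replaces a subterm $(\lambda x.M)N$ of a closed affine term by $M[N/x]$, provided that $N$ is closed and that $x$ occurs in $M$ or $N$ is inert. We write $\Rightarrow$ for a sequence of safe steps. The following facts are essentially standard [4, 5].

**Proposition 5.**

(a) Every inert term has a type.

(b) If $M\Rightarrow N$, then $\mathrm{Thm}(M)=\mathrm{Thm}(N)$.

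(c) Every closed affine term is covered by a D-term.

*Proof.* (a) We show by induction that a normal affine term without applied constants is typable under some assignment to its free variables. Constants and abstractions are immediate. In $y\,N_1\cdots N_r$, the $N_i$ share no free variables and do not contain $y$. Type them separately, with types $F_i$, and give $y$ the type $F_1\to\dots\to F_r\to p$.

(b) One inclusion is subject reduction. For the other, consider a typing of the contractum. If $x$ occurs in the body, give $x$ the type of the unique substituted occurrence of the argument. Otherwise give $x$ any type of the argument, which exists by (a).

(c) Eliminate abstractions from the inside out. Put $[x]x=\mathbf{CKK}$, and $[x]M=\mathbf KM$ if $x$ is not in $M$. Put $[x](MN)=\mathbf C([x]M)N$ if $x$ is in $M$, and $[x](MN)=\mathbf BM([x]N)$ if $x$ is in $N$. Every type of $\lambda x.M$ is a type of $[x]M$. Finally replace **B**, **C**, **K** by their proofs. ∎

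### 4.2 Quoting

Write $\langle U_1,\dots,U_r\rangle$ for $\lambda z.\,z\,U_1\cdots U_r$, and $I$ for $\lambda x.x$. Let $E(u,v)$ be a normal affine term without constants whose free variables are exactly $u$ and $v$. Define the inert term

$$J_E=\lambda m\,v\,u.\,\langle m,E(u,v)\rangle .$$

For closed affine $U,V$ we have

$$\langle J_E,U\rangle\,\langle J_E,V\rangle\;\Rightarrow\;\langle J_E,V\rangle\,J_E\,U\;\Rightarrow\;J_E\,J_E\,V\,U\;\Rightarrow\;\langle J_E,E(U,V)\rangle. \tag{1}$$

One copy of $J_E$ is consumed and the other survives. A single detachment thus performs the operation $E$ and leaves a term of the same form. As a first application, every tree gets a theorem of its own.

**Lemma 6 (Separation Lemma).** Suppose that the axioms are tautologies. There are a constant $c$ and, for each tree $t$, a theorem $F_t$ with $\mathrm{mc}(F_t)\le\mathrm{csize}(t)+c$, such that no D-term proves both $F_s$ and $F_t$ for $s\ne t$.

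*Proof.* Let $\Pi(G,H)$ denote $(G\to(H\to p))\to p$, where $p$ is a fresh variable. Put

$$\tau_1=q\to q,\qquad \tau_{\mathsf D(s,t)}=\Pi(\tau_s,\tau_t).$$

Take $E=\langle u,v\rangle$, fix a type $G_0$ of $J_E$, and put $F_t=\Pi(G_0,\tau_t)$. By (1), $t[\langle J_E,I\rangle]$ reduces safely to $\langle J_E,\hat t\rangle$, where $\hat t$ is $t$ written with nested pairs and leaves $I$. This term has type $F_t$. If the D-term $x$ covers $\langle J_E,I\rangle$, then $t[x]$ proves $F_t$ and has compacted size at most $\mathrm{csize}(t)+\mathrm{csize}(x)$.

*Claim.* A tautology with an instance $\Pi(G,H)$ has the form $\Pi(G',H')$, where $G'$ and $H'$ are tautologies.

The tautology is not a variable, so it has the form $A\to p'$ with a variable $p'$ that is mapped to $p$. The antecedent $A$ is $y$, $G'\to y$ or $G'\to(H'\to y)$ for some variable $y$. If $y\neq p'$, then making $y$ true and $p'$ false refutes the formula. So $y=p'$, which forces the third form. Since $p$ is not in $G$ or $H$, the variable $p'$ is not in $G'$ or $H'$. With $p'$ false the formula is equivalent to $G'\wedge H'$. This proves the claim.

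Now suppose that a tautology has both $\tau_s$ and $\tau_t$ as instances. We show $s=t$ by induction. If one of the trees is compound, the tautology is some $\Pi(G',H')$. It then does not have $q\to q$ as an instance, so both trees are compound. The induction hypothesis, applied to $G'$ and $H'$, gives $s=t$.

One more application of the claim gives the same statement for $F_s$ and $F_t$. Since MGTs are tautologies, the lemma follows. ∎

### 4.3 Running a Machine

A *machine* has states $1,\dots,r$, with initial state $1$. It has $l$ stacks over an alphabet $\{1,\dots,g\}$ and one output stack of D-terms. Each state carries one of the five instructions in the table below. Such machines simulate Turing machines with a constant number of steps per move.

We use Scott's encodings of states and words:

$$\ulcorner q\urcorner=\lambda x_1\dots x_r.\,x_q,\qquad \ulcorner\varepsilon\urcorner=\lambda x_0\dots x_g.\,x_0,\qquad \ulcorner i\sigma\urcorner=\mathrm{push}_i(\ulcorner\sigma\urcorner).$$

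Here $\mathrm{push}_i(N)$ abbreviates $\lambda x_0\dots x_g.\,x_i\,N$. The empty output stack is $I$, and $\langle d,O\rangle$ is the stack $O$ with $d$ on top. A configuration is the tuple $\langle\ulcorner q\urcorner,\ulcorner\sigma_1\urcorner,\dots,\ulcorner\sigma_l\urcorner,O\rangle$. Define

$$\mathit{Step}=\lambda c.\,c\,(\lambda s.\,s\,H_1\cdots H_r),\qquad H_q=\lambda y_1\dots y_l\,o.\,E_q,$$

with $E_q$ as follows. We show the instructions for the first stack and write $\vec y$ for $y_2,\dots,y_l$.

| Instruction of state $q$ | $E_q$ |
|---|---|
| Push $i$ and go to $q'$ | $\langle\ulcorner q'\urcorner,\mathrm{push}_i(y_1),\vec y,o\rangle$ |
| Pop; go to $q_i$ on symbol $i$, or to $q_0$ if empty | $y_1\,G_0\cdots G_g\,\vec y\,o$ |
| Output the primitive term $a$ and go to $q'$ | $\langle\ulcorner q'\urcorner,y_1,\vec y,\langle a,o\rangle\rangle$ |
| Join the top two outputs by $\mathsf D$ and go to $q'$ | $o\,(\lambda v\,o'.\,o'(\lambda u\,o''.\langle\ulcorner q'\urcorner,y_1,\vec y,\langle u\,v,o''\rangle\rangle))$ |
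| Halt | $\langle\ulcorner q\urcorner,y_1,\vec y,o\rangle$ |

In the second row, $G_0=\lambda\vec y\,o.\langle\ulcorner q_0\urcorner,\ulcorner\varepsilon\urcorner,\vec y,o\rangle$, and $G_i=\lambda y_1\vec y\,o.\langle\ulcorner q_i\urcorner,y_1,\vec y,o\rangle$ for $i\ge1$.

All $H_q$ and $G_i$ are inert, and they are the only terms erased during a step. Hence $\mathit{Step}\;C\Rightarrow C^+$, where $C^+$ is the configuration that follows $C$. A halting configuration follows itself.

Let $\mathrm{pol}(t)$ be the tree $t$ in Polish notation. We count its two symbols $\mathsf D$ and $1$ among the stack symbols.

**Lemma 7 (Execution Lemma).** Suppose that *Irrel* has a PSP proof, and fix a machine. There is a constant $c$ with the following property. Let $P$ be a PSP tree of level $m$, let $d$ be a D-term, and let $f\ge0$ be an integer. Suppose that the machine, started with any word beginning with $\mathrm{pol}(P)$ on its first stack, halts within $2^fw(P)$ steps with $d$ as its only output. Then a PSP term of level at most $m+f+c$ covers $d$.

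*Proof.* We work with pairs $\langle R,W\rangle$, where $R$ writes input and $W$ runs the machine. Put

$$E(u,v)=u\Big(\lambda a\,b.\;v\big(\lambda a'\,b'.\;\langle\,\lambda y.\,\mathrm{push}_{\mathsf D}(a(a'y)),\ \lambda c.\,b(b'c)\,\rangle\big)\Big).$$

Let $E'$ be the same term without $\mathrm{push}_{\mathsf D}$. Define three inert terms:

$$\begin{aligned}
X&=\langle J_E,\langle\lambda y.\,\mathrm{push}_1(y),\ \mathit{Step}\rangle\rangle,\\
Z&=\lambda z.\,z(\lambda m\,u.\langle J_{E'},u\rangle),\\
Y&=\lambda z.\,z\big(\lambda m\,u.\,u\big(\lambda a\,b.\;b\,\langle\ulcorner1\urcorner,a\ulcorner\varepsilon\urcorner,\ulcorner\varepsilon\urcorner,\dots,\ulcorner\varepsilon\urcorner,I\rangle\,(\lambda s\,y_1\dots y_l\,o.\,o(\lambda x\,o'.\,x))\big)\big).
\end{aligned}$$

By (1) and induction on $P$, we have $P[X]\Rightarrow\langle J_E,\langle R,W\rangle\rangle$. Here $R\ulcorner\sigma\urcorner\Rightarrow\ulcorner\mathrm{pol}(P)\sigma\urcorner$, and $W$ advances a configuration by $w(P)$ steps.

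Applying $Z$ replaces $J_E$ by $J_{E'}$. Now apply the current term to itself, $f$ times in succession. By (1), the resulting pair writes $2^f$ copies of $\mathrm{pol}(P)$ and runs $2^fw(P)$ steps.

Applying $Y$ then builds the initial configuration, runs the machine and returns its output. Only inert terms are erased, so the whole term reduces safely to $d$.

It remains to carry this out by PSP steps. By Proposition 5 and repeated use of Lemma 3, there is a fixed PSP term $x$ that covers $X$ and contains subterms covering $Y$ and $Z$. If $P_0,\dots,P_m$ is the sequence of $P$, then $P_1[x],\dots,P_m[x]$ continues the sequence of $x$. The application of $Z$, the $f$ self-applications and the application of $Y$ are $f+2$ further PSP steps. ∎

## 5 Encoding D-Terms by PSP Trees

Lemma 7 suggests choosing for $P$ a description of $d$ and for the machine a decoder. The difficulty is time. The weight of $d$ can be as large as $2^n$, and paying for this through $f$ could cost another $n$ steps. We therefore need a description that is both short and at least as heavy as $d$.

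Recall that $\Lambda(n)$ is the least $m$ with $(2m-1)!!\ge2^n(2n-1)!!$.

**Theorem 8 (Encoding Theorem).** Fix the $k$ primitive D-terms. There is a polynomial-time algorithm, from sequences of PSP trees to DAGs, with the following property. For all large $n$, every D-term $d$ of compacted size $n$ is decoded from a PSP tree $P$ such that

$$w(P)\ge w(d)\qquad\text{and}\qquad \mathrm{csize}(P)\le\Lambda(n)+2\lceil n^{19/20}\rceil+2 .$$

Sequences and DAGs are given here as lists of steps. The rest of this section proves the theorem. Put

$$b=\lceil(\log n)/16\rceil,\qquad L=2^b,\qquad \rho=\lceil n^{19/20}\rceil .$$

Both $nb/L$ and $L^{14}$ are $o(\rho)$. We assume throughout that $n$ is large.

### 5.1 References and Their Weights

Descend from $d$ to a primitive term, always choosing a child of maximal weight. This gives the *spine* $s_0,s_1,\dots,s_r=d$, where $s_i$ has the children $s_{i-1}$ and $e_i$, with $w(e_i)\le w(s_{i-1})$.

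Traverse $d$ in the order $s_0,e_1,s_1,e_2,s_2,\dots$, going through each $e_i$ in left-to-right post-order. Within $e_i$, do not enter a term that is primitive or already completed. Record it as a leaf, called a *reference*, whose *target* is that term.

Every compound subterm is completed exactly once. We obtain a binary tree $T$ with $n$ inner nodes. Its leaves are $s_0$ and $n$ references, which we number by their *time* $t=1,\dots,n$ in the traversal.

The terms *available* at time $t$ are the primitive terms, followed by the completed terms in order of completion. There are at most $k+t-1$ of them.

Let $S_t$ be $1$ plus the total weight of the first $t$ targets. Every term available at time $t$ has weight at most $S_{t-1}$. Write $S_t=(1+x_t)S_{t-1}$, so that $0<x_t\le1$ and

$$w(d)=S_n=\prod_{t=1}^n(1+x_t).$$

An available term is *big* at time $t$ if its weight exceeds $S_{t-1}/L$.

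**Definition 9.** Reference $t$ is

- *heavy* if $t\ge2$ and $x_t>2/3$;
- *medium* if $1/L<x_t\le2/3$ and at most $L^2$ terms are big at time $t$;
- *ordinary* otherwise.

Let $h$ and $\mu$ be the numbers of heavy and of medium references.

**Lemma 10.** $\log w(d)\le h+\tfrac34\mu+\rho$.

*Proof.* A heavy reference contributes at most $1$ to $\sum_t\log(1+x_t)$. A medium reference contributes at most $\log(5/3)<3/4$. The first reference and those with $x_t\le1/L$ together contribute $O(n/L)$.

The remaining references have $x_t>1/L$ and occur when more than $L^2$ terms are big. Each reference with $x_t>1/L$ multiplies $S$ by more than $1+1/L$, and $(1+1/L)^{Lb}\ge L$. Hence a fixed term is big at the times of at most $Lb$ such references. There are $n+k$ terms, so at most $(n+k)Lb/L^2=o(\rho)$ references remain. Each contributes at most $1$. ∎

**Lemma 11.** Each $e_i$ contains at most one heavy reference. Its target is a spine term $s_j$ with $j<i$. If the preceding heavy reference lies in $e_{i'}$, then $j\ge i'$.

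*Proof.* A heavy reference in $e_i$ has a target of weight greater than $\frac23w(s_{i-1})\ge\frac23w(e_i)$. The weights of the targets in $e_i$ sum to $w(e_i)$, so there is at most one.

Let $u$ be the target of a heavy reference $t$. If $u$ were primitive, then $t\ge2$ would give $x_t\le1/2$. If $u$ had been completed within some $e_j$, then $S_{t-1}\ge w(s_{j-1})+w(u)\ge2w(u)$, and again $x_t\le 1/2$. So $u$ is on the spine.

Let $t'$ be the time of the preceding heavy reference. For $j<i'$ we have

$$w(s_j)\le S_{t'-1}<\tfrac35S_{t'}\le\tfrac35S_{t-1}.$$

Hence $s_j$ is too light to be $u$. ∎

### 5.2 Blocks and Their Shapes

Let the heavy references lie in $e_{i_1},\dots,e_{i_h}$, in this order, and put $i_0=0$. *Block $\nu$* is the part of $T$ formed by the nodes $s_i$ and the subtrees for $e_i$ with $i_{\nu-1}<i\le i_\nu$. The part with $i>i_h$, possibly empty, is the *final block*. Every block has as many inner nodes as references.

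The *shape* of a block is its unlabeled tree, with the spine marked. In a non-final block, the heavy reference and its target are marked as well. By Lemma 11, that target is a spine node of the block or the node $s_{i_{\nu-1}}$ directly below it.

**Lemma 12.** Consider a block with $\alpha$ ordinary and $\beta$ medium references, and with $N$ references in all. Given $\alpha$, $\beta$ and whether the block is final, its shape can be recovered in polynomial time from

- three bit strings, of lengths $\alpha$, $2\beta$ and $N$, and
- for a non-final block, a number $z\in\{0,\dots,\alpha\}$.

*Proof.* Put $\ell=\alpha+\beta$. A *context* is a binary tree with one distinguished leaf. There are $\binom{2j}{j}\le4^j$ contexts with $j$ inner nodes.

The final block is a context with $\ell=N$ inner nodes, and $4^\ell\le2^{\alpha+2\beta+N}$.

A non-final block has $N=\ell+1$. Its shape is given by one bit, telling on which side the spine enters $s_{i_\nu}$, and by three contexts with $\ell$ inner nodes in total:

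- the part from $s_{i_{\nu-1}}$ up to the target;
- the part from the target up to $s_{i_\nu-1}$;
- the subtree for $e_{i_\nu}$, with the heavy reference distinguished.

Since $\sum_{i+j=a}\binom{2i}{i}\binom{2j}{j}=4^a$, the number of shapes is at most

$$2\sum_{j=0}^{\ell}\binom{2j}{j}4^{\ell-j}\le2(\ell+1)4^\ell\le(\alpha+1)\,2^{\alpha+2\beta+N}.$$

The last step uses $\ell+1\le(\alpha+1)2^\beta$.

The sets of shapes are built by disjoint unions and products from sets of explicitly known size. They can therefore be numbered, and a shape recovered from its number, in polynomial time by the usual recursive method. ∎

### 5.3 The Code

Step $j$ of a PSP tree combines $P_j$ with some $P_i$, where $i\le j$. Call $i$ its *address* and $j-i$ its *distance*. A step of distance $0$ is a *doubling*. Every other step also has an *orientation* bit. In all cases $w(P_{j+1})=w(P_j)+w(P_i)$.

List the references in traversal order, except that each heavy reference is moved to the end of its block. We call this the *code order*. The tree $P$ consists of three parts.

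*Part I. The prefix.* Form a *header* string with the following contents:

1. The numbers $n$ and $\mu$ and the primitive term $s_0$, in self-delimiting form.
2. The set of positions, in code order, of the medium references.
3. For each medium reference, the index of its target among the big terms ($2b$ bits).
4. For each block, its string of length $2\beta$ from Lemma 12.
5. The set of positions of those heavy references whose block has $z>L$.

A subset of $\{1,\dots,n\}$ can be written with $b+1$ bits per element and $\lceil n/L\rceil$ further bits. To do so, split the range into intervals of length $L$. Write each element as a $1$ followed by its offset, and end each interval with a $0$.

The set in item 5 has at most $n/L$ elements, because the numbers $z$ sum to at most $n$. So the header has at most $(3b+3)\mu+O(nb/L)$ bits.

The prefix begins with $\gamma=\lceil3\mu/4\rceil+\rho$ doublings. These are followed by $\lceil\mu/4\rceil+\rho$ steps whose addresses spell the header, padded with zeros. Each address holds $\lfloor\log\gamma\rfloor\ge14b$ bits. There is enough room, since $14b/4\ge3b+3$. These addresses are smaller than $\gamma$, so none of these steps is a doubling.

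The length $A$ of the prefix satisfies $\mu+2\rho\le A\le\mu+2\rho+2$.

*Part II. The main part.* There is one step for each reference that is not medium, in code order.

For an ordinary reference at time $t$, the address is the index of its target in the list of available terms, counted from $0$. The orientation is the next bit of its block's string of length $\alpha$. The address is at most $k+t-2$, and the step has number at least $A+(t-2)-\mu$. So the step is legal, and its distance is at least $2\rho-k>L$.

For a heavy reference, the step has distance $z$ and a fixed orientation. Suppose the steps of its block start from $P_{j_0}$. The heavy step then has number $j=j_0+\alpha$, and its address is at least $j_0$ because $z\le\alpha$. Hence

$$w(P_{j+1})\ge2\,w(P_{j_0}). \tag{2}$$

*Part III. The suffix.* The strings of length $N$ of all blocks contain $n$ bits in total. We store them in mixed radix in $\Lambda(n)-n$ further steps. The first of these has number $A+n-\mu\ge n$, so the number of available choices is at least

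$$\prod_{j=n}^{\Lambda(n)-1}(2j+1)=\frac{(2\Lambda(n)-1)!!}{(2n-1)!!}\ge2^n .$$

*Proof of Theorem 8.* The level of $P$ is $A+(n-\mu)+(\Lambda(n)-n)\le\Lambda(n)+2\rho+2$. The initial doublings, inequality (2) and Lemma 10 give $w(P)\ge2^{\gamma+h}\ge w(d)$.

The decoder finds $\gamma$ as the number of initial doublings. It reads the header and thereby learns where the three parts end. A step of the main part is heavy exactly if its distance is at most $L$ or it is listed in item 5. Together with item 2, this gives the class of every reference in code order, and so the numbers $\alpha$ and $\beta$ of every block.

The decoder now has all the data required by Lemma 12. It recovers the shapes, and hence $T$, its spine, and the heavy references with their targets.

Finally it replays the traversal, keeping the list of available terms and their weights, which have $O(n)$ bits. The other references appear in code order just as in traversal order. Their targets are read from the addresses and from item 3. All of this takes polynomial time. ∎

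## 6 The Worst-Case PSP Level

For the lower bound we need the number $c_n$ of trees of compacted size $n$. Elvey Price, Fang and Wallner [2, Theorem 1.1] proved that

$$c_n=\Theta\big(n!\,4^n\,e^{3a_1n^{1/3}}\,n^{3/4}\big), \tag{3}$$

where $a_1\approx-2.338$ is the largest root of the Airy function.

**Theorem 13 (The Price of PSP Enumeration).** Consider a finite system of tautologies that derives **B**, **C** and **K** and has a PSP proof of *Irrel*. Then

$$\Lambda(n)-O(n^{1/3})\;\le\;\Phi(n)\;\le\;\Lambda(n)+O(n^{19/20}).$$

In particular,

$$\Phi(n)=n+\frac{n}{\log 2n}+O\Big(\frac{n}{\log^3n}\Big).$$

The implied constants depend on the axiom system. The theorem applies to the axioms of Łukasiewicz, of Meredith, and of Tarski and Bernays.

*Proof.* *Upper bound.* We describe a machine. It reads the first complete tree $P$ from its input and assigns numbers to the distinct subtrees as they are completed. If $P$ is a PSP tree of level $m$, this recovers its sequence. The machine needs only a table of $m+1$ entries and a stack of at most $m+1$ pending nodes, so this takes $w(P)\,m^{O(1)}$ steps. It then runs the decoder of Theorem 8 and outputs the resulting term in post-order.

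Let $d$ have large compacted size $n$, and let $P$ be its code. The running time is $(w(P)+w(d))\,n^{O(1)}$. Since $w(P)\ge w(d)$, this is at most $2^fw(P)$ for some $f=O(\log n)$. By Lemma 7, a PSP term of level $\Lambda(n)+O(n^{19/20})$ covers $d$.

Terms of bounded compacted size are handled by Theorem 4. The bound for $\Phi$ follows because $\Lambda$ is monotone.

*Lower bound.* By Lemma 6 there are $c_{n-c}$ theorems with $\mathrm{mc}\le n$, no two of which have a common proof. Each has a PSP proof of level at most $\Phi(n)$.

There are at most $k\prod_{j<m}(2(j+k)-1)$ PSP terms of level $m$. Hence there are at most $(2(m+c')-1)!!$ of level at most $m$, for a constant $c'$. Using (3) and $2^nn!\ge(2n-1)!!$, we obtain

$$(2(\Phi(n)+c')-1)!!\;\ge\;c_{n-c}\;\ge\;2^n(2n-1)!!\cdot2^{-O(n^{1/3})}.$$

Increasing $m\ge1$ by one at least doubles $(2m-1)!!$. Therefore $\Lambda(n)\le\Phi(n)+O(n^{1/3})$.

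*The value of $\Lambda$.* Put $\Delta=\Lambda(n)-n$. This is the least number with $\prod_{j=n}^{n+\Delta-1}(2j+1)\ge2^n$. The factors lie between $2n$ and $2(n+\Delta)$. Thus

$$\Delta\le\lceil n/\log2n\rceil\qquad\text{and}\qquad n\le\Delta\big(\log2n+\log(1+\Delta/n)\big).$$

Since $\log(1+\Delta/n)=O(1/\log n)$, it follows that $\Delta=n/\log2n+O(n/\log^3n)$. ∎

The theorem can also be read as a statement about search spaces. For a single axiom, the PSP terms up to level $\Phi(n)$ number $c_n\cdot2^{o(n)}$. To reach all theorems of compacted size $n$, PSP enumeration therefore generates the same number of structures as unrestricted enumeration, up to a subexponential factor. It saves a factor $2^{n+o(n)}$ at level $n$, and the additional levels use up just this saving.

## 7 Single Axioms That Are Not PSP-Complete

The hypothesis on *Irrel* is a property of the axioms and not of the logic. Undecidability of completeness for propositional calculi goes back to Linial and Post [8]. In the following theorem all the calculi are complete, and only their PSP completeness is in question.

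**Theorem 14.** From a machine $\mathcal M$ without output instructions one can compute a single axiom $A_{\mathcal M}$ of classical implicational logic with the following properties.

(a) If $\mathcal M$ halts when started with empty stacks, then $A_{\mathcal M}$ is PSP-complete.

(b) Otherwise none of *Irrel*, *Simp*, *Peirce* and *Syll* has a PSP proof from $A_{\mathcal M}$.

In particular, PSP-incomplete single axioms exist, and PSP completeness is undecidable for single axioms of this logic.

*Proof.* We use λ-terms with one constant $\text{Ł}$, for Łukasiewicz's axiom. Give each tree a *tag* in $\{1,\dots,5\}$. The leaf has tag $1$. A tree whose children have tags $i,j$ has tag $\delta(i,j)$, where

$$\delta(1,1)=2,\qquad \delta(1,2)=3,\qquad \delta(2,1)=4,$$

and $\delta(i,j)=5$ otherwise. Tags are encoded like states. With $E_q$ from Sect. 4.3, define

$$\begin{aligned}
J&=\lambda m\,v\,u.\;u\big(\lambda i\,c.\;v(\lambda j\,c'.\;i\,N_1\cdots N_5\,j\,c\,m)\big),\\
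N_i&=\lambda j.\;j\,N_{i1}\cdots N_{i5},\\
N_{34}&=\lambda c\,m.\,\text{Ł},\\
N_{ij}&=\lambda c.\;c(\lambda s.\,s\,H^{ij}_1\cdots H^{ij}_r)\qquad\text{for }(i,j)\ne(3,4).
\end{aligned}$$

Here $H^{ij}_q=\lambda y_1\dots y_l\,o\,m.\,\text{Ł}$ if $q$ is a halting state. Otherwise

$$H^{ij}_q=\lambda y_1\dots y_l\,o\,m.\,\langle m,\langle\ulcorner\delta(i,j)\urcorner,E_q\rangle\rangle .$$

These terms are inert, and so are all configurations of $\mathcal M$. Write $[i,C]$ for $\langle J,\langle\ulcorner i\urcorner,C\rangle\rangle$. Calculating as in (1), we get

$$[i,C]\,[j,C']\;\Rightarrow\;\begin{cases}\text{Ł}&\text{if }(i,j)=(3,4)\text{ or }C\text{ is halting},\\ [\delta(i,j),C^+]&\text{otherwise.}\end{cases}$$

Let $X=[1,C_0]$, where $C_0$ is the initial configuration. It is inert, so it has a principal type $A_{\mathcal M}$. This type is computable [5], and it is a tautology. From the axiom $A_{\mathcal M}$, a tree $t$ proves exactly the types of $t[X]$.

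The only trees with tags $3$ and $4$ are $t_3=\mathsf D(1,\mathsf D(1,1))$ and $t_4=\mathsf D(\mathsf D(1,1),1)$. By the displayed reduction, $\mathsf D(t_3,t_4)$ or one of its subterms proves Łukasiewicz's axiom. Hence $A_{\mathcal M}$ is a single axiom of classical implicational logic [9].

(a) The PSP terms $d_0=1$, $d_{j+1}=\mathsf D(d_j,d_j)$ carry the successive configurations of $\mathcal M$. So one of them proves Łukasiewicz's axiom. Continue it with the six steps from Sect. 3.2 and apply Theorem 4.

(b) A PSP tree has only one subterm of each compacted size, so it cannot contain both $t_3$ and $t_4$. Hence $t[X]$ reduces safely to a pair for every PSP tree $t$. Every type of a pair has the form $(F\to(G\to H))\to H$. None of the four formulas has this form. ∎

## 8 Conclusion

PSP enumeration omits almost all proof structures, but for the familiar axioms considered here it omits no theorem. For axiom systems that derive *Irrel*, completeness depends on this one formula, and an undecidable property separates the good single axioms from the bad ones. Under the hypotheses of Theorem 13, the restriction lengthens shortest proofs by at most $(1+o(1))\,n/\log_2n$ steps, and some theorems need that many.

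The proofs constructed for Theorem 13 contain a fixed decoder and have large constants. At the sizes reached by current provers, the explicit bound of Theorem 4 is the relevant one.

We have not addressed the interaction with deletion. When a prover discards a PSP term because its MGT is already known or subsumed, it also discards the particular subproofs that this term would have made available. Whether PSP enumeration from Łukasiewicz's axiom remains complete under such deletion is left open.
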